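# Exact learning threshold and residual errors of the SBPI algorithm in a perceptron with binary synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Stochastic Belief-Propagation-Inspired (SBPI) algorithm, with unbounded hidden states, learning a binary teacher from uniformly random patterns. The algorithm has a secondary threshold $\theta\ge2$ and a reinforcement probability $p>0$. Mean-field theory predicts that only the product $k=p\theta$ matters, and that $k<4$ is the range in which learning works. We prove that the condition for reaching the teacher is instead $p(\theta-2)\le2$. When it holds, learning succeeds almost surely for every odd number of synapses $N$. When it fails, a student started from random hidden states $\pm1$ never reaches the teacher, with probability tending to one as $N\to\infty$. For $k<4$, from the same start and in the same limit, the final number of wrong synapses is an explicit even integer which does not depend on $N$. For example, it is $0$ for $(\theta,p)=(4,0.9)$ and $22$ for $(6,0.6)$, although $k$ is the same. Away from the values of $p$ at which this integer jumps, we also prove that the weights freeze in a time of order $N\sqrt{\log N}$, and we express the prefactor through the number of errors made.

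## 1 Introduction

A perceptron with binary synapses cannot correct its weights by small amounts. On-line rules for such a device therefore usually give each synapse a hidden integer variable, which accumulates the corrections and whose sign is the weight. The clipped perceptron (CP) algorithm changes these variables only after an error. The SBPI algorithm of Baldassi, Braunstein, Brunel and Zecchina [2] also acts after a barely correct answer: with probability $p$, it pushes the synapses which supported that answer further from zero.

Baldassi [1] analysed this rule in the generalization problem, where fresh random patterns are labelled by a binary teacher. There an answer counts as barely correct if its stability is at most $\theta$; the original rule of [2] has $\theta=2$. His mean-field equations contain $p$ and $\theta$ only through $k=p\theta$, and they drive the wrong synapses towards the teacher when $k<4$. At that level of description, SBPI is equivalent to CP with an unsupervised reinforcement, an algorithm called CP+R. For $k=2$ the equations give a solving time of order $N\sqrt{\log N}$.

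The same time scale had been obtained from order-parameter equations for students that clip a separately trained continuous perceptron [7]. Rigorous results exist for other rules. Senn and Fusi [8] proved a convergence theorem for slow stochastic learning with binary synapses, and Jeong, Xin and Yin [4] gave polynomial sample bounds for batch straight-through training of binary weights. We know of no published convergence proof for SBPI or CP+R.

It is observed in [1] that the Gaussian approximation fails when only a few synapses are wrong, and simulations are reported to converge quickly once they enter that region. Here we ask whether SBPI always does correct its last few synapses, and whether this too depends only on $k$.

Both answers are negative. When many synapses are wrong, the teacher accepts about half of the student's near-threshold answers, so these carry almost no information. When few are wrong, the teacher accepts most of them, and a wide window then reinforces the remaining mistakes more often than mean-field theory predicts. We compute this effect and show that it moves the threshold for exact learning from $p\theta=4$ to $p(\theta-2)=2$. Between the two thresholds, for large $N$ and the random initial condition of [1], the student stops at a deterministic distance from the teacher. This is compatible with the mean-field equations, in which a bounded number of synapses is invisible. It does show that SBPI and CP+R are not equivalent as methods for finding the teacher.

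The paper is organized as follows. Sects. 2 and 3 define the algorithms and the problem, and state the results. In Sect. 4 we compute the drift of the hidden variables, and in Sect. 5 we draw the consequences at finite $N$. In Sect. 6 we compare the hidden variables with independent random walks. Sects. 7 and 8 follow the dynamics for $k<4$, first with many wrong synapses and then with few. Sect. 9 treats $k\ge4$, and the last section is a summary.

## 2 The learning algorithms

The number $N$ of synapses is odd. Synapse $i$ has an unbounded odd integer hidden variable $h_i$ and a weight $w_i=\operatorname{sign}(h_i)$. As in [1], we multiply each pattern by its label and take all the teacher's weights to be $+1$. The patterns $\xi$ are then independent and uniform on $\{\xi\in\{\pm1\}^N:\sum_i\xi_i>0\}$, and the stability $\Delta=\sum_iw_i\xi_i$ is odd.

Fix an even integer $\theta=2r\ge2$ and a probability $p\in(0,1]$ (called $\theta_m$ and $p_s$ in [1]), and put $k=p\theta$. To *update* synapse $i$ means to replace $h_i$ by $h_i+2\xi_i$. SBPI treats each pattern as follows.

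1. If $\Delta>\theta$, no synapse is updated.
2. If $0<\Delta\le\theta$, one coin is tossed. With probability $p$, all synapses with $\xi_i=w_i$ are updated.
3. If $\Delta<0$, which we call an *error*, every synapse is updated.

Only rule 3 can change a weight. CP+R keeps rule 3 and drops rule 2. In parallel with rule 3, at every step, it adds $2w_i$ to each $h_i$ independently with probability $p_r$. The mean-field correspondence of [1] is $p_r=(k/4)\sqrt{2/(\pi N)}$.

## 3 Definition of the problem and results

A synapse is *wrong* if $w_i=-1$ and *right* otherwise. After $\tau$ patterns, let $m_\tau$ be the number of wrong synapses and $n_\tau$ the number of errors made. The student *reaches the teacher* if $m_\tau=0$ for some $\tau$, after which the weights never change. The *random start* is the initial condition of [1], in which the $h_i(0)$ are independent fair signs.

Limits are taken as $N\to\infty$ with $p$ and $\theta$ fixed. We write w.h.p. for "with probability tending to one", and $o(\cdot)$ is meant in probability for random quantities. A random quantity is *of order* $a_N$ if its ratio to $a_N$ is bounded away from $0$ and $\infty$ in probability. The positive constants $c,C$ depend only on $p$ and $\theta$, and may change from line to line.

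**Theorem 1.**

*(a) If $p(\theta-2)\le2$, then for every odd $N$ and every initial state SBPI reaches the teacher almost surely. So does CP+R whenever $0<p_r<\sqrt{2/(\pi N)}$.*

*(b) If $p(\theta-2)>2$, then from the random start SBPI w.h.p. never reaches the teacher.*

To say where the student stops, let $X_n$ denote a sum of $n$ independent fair signs, and define

$$
R_m=\sum_{j=0}^{r-1}P(X_{m-1}\le j-1),\qquad m^*=\sup\{m\ge1:\ pR_m>1\},\tag{1}
$$

with $m^*=0$ if the set is empty. Since $pR_m\to k/4$ as $m\to\infty$, the number $m^*$ is finite when $k<4$.

We show in Sect. 5 that the weights are almost surely constant from some time on. Let $T$ be the first such time, and let $m_\infty=m_T$.

**Theorem 2.** *Consider SBPI with $k<4$.*

*(a) For every odd $N$ and every initial state, $m_\infty\le m^*$ almost surely.*

*(b) From the random start, w.h.p. $m_\infty=\min_\tau m_\tau=m^*$.*

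*(c) Suppose also that $pR_m\ne1$ for all even $m$. From the random start, $n_T$ is of order $N$ and*

$$
T=(1+o(1))\,\frac{4}{4-k}\sqrt{\pi\,n_T\,N\log N}.
$$

Let us describe $m^*$. For $r=1$ we have $R_m\le1/2$. For $r\ge2$ the first two terms of $R_m$ add up to $1$, so

$$
R_m=1+\sum_{l=1}^{r-2}P(X_{m-1}\le l)\ \le\ r-1=R_1=R_2.\tag{2}
$$

Hence $m^*=0$ exactly when $p(\theta-2)\le2$.

Summing the indicators in (1) gives $2R_m=r+E|X_{m-1}-r+1|-E|X_{m-1}+1|$. For integer $a$ we have $E|X_{n+1}-a|-E|X_n-a|=P(X_n=a)$, and therefore

$$
2(R_{m+1}-R_m)=P(X_{m-1}=r-1)-P(X_{m-1}=1).
$$

For odd $m$ the last term vanishes. Thus $R_{m+1}\ge R_m$ for odd $m$, and a finite $m^*$ is always even.

For even $m$ and $r\ge3$, the same formula gives

$$
2(R_{m+2}-R_m)=P(X_{m-1}=r-1)+P(X_m=r-1)-P(X_{m-1}=1)<0,
$$

because one of the first two terms vanishes and the other is less than $P(X_{m-1}=1)=P(X_m=0)$. So for every $\theta\ge6$, as $p$ increases from $2/(\theta-2)$ to $4/\theta$, the number $m^*$ runs through all the even integers:

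$$
m^*=2l\quad\Longleftrightarrow\quad 1/R_{2l}<p\le1/R_{2l+2}\qquad(l\ge1).
$$

For $\theta=6$ we have $R_{2l}=\frac32+\binom{2l}{l}4^{-l}$, which gives these values.

| $p$ | $(0,\frac12]$ | $(\frac12,\frac8{15}]$ | $(\frac8{15},\frac{16}{29}]$ | $(\frac{16}{29},\frac{128}{227}]$ | $0.6$ |
|---|---|---|---|---|---|
| $m^*$ | 0 | 2 | 4 | 6 | 22 |

## 4 Drift of the hidden variables

Fix a state whose set $W$ of wrong synapses has size $m$, and let $\delta_i$ be the change of $h_i$ in one step. Its mean, the *drift*, is denoted $b_-(m)$ for a wrong synapse and $b_+(m)$ for a right one. Put

$$
\beta=P(X_{N-1}=0).
$$

Wallis' inequalities give $\beta\ge\sqrt{2/(\pi N)}$ and $\beta\sim\sqrt{2/(\pi N)}$.

We first record how often the rules act. Rule 2 acts with probability at most $C\beta$. An error occurs when the sum of the inputs over $W$ exceeds the absolute value of the sum of the other inputs. Hence, for $m\le N/2$ and $x\in\{\pm1\}^W$,

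$$
P(\text{error},\ \xi_W=x)=2^{1-m}P\Big(|X_{N-m}|<\sum_lx_l\Big)\le C\beta\,2^{-m}\Big|\sum_lx_l\Big|.\tag{3}
$$

The equality holds for all $m$. Summing it over $x$ and using the usual estimates for central binomial probabilities, we obtain

$$
c\beta\sqrt m\le P(\text{error})\le C\beta\sqrt m\qquad(0\le m\le N).\tag{4}
$$

**Lemma 3.** *Rule 3 contributes exactly $2\beta$ to the drift of a wrong synapse, and $0$ to that of a right one. For every odd $N$ we have $|b_\pm(m)|\le C\beta$ and*

$$
b_+(m)\ge p\beta,\qquad 2\beta(1-pR_m)\le b_-(m)\le2\beta\Big(1-pR_m+\frac{Cm}N\Big).\tag{5}
$$

In particular, a wrong synapse moves upwards with probability at least $\beta$ at each step.

*Proof.* Write $\xi=\operatorname{sign}(\sum_l\chi_l)\,\chi$, with $\chi$ uniform on the whole cube. The change due to rule 3 is

$$
\chi_i\Big(\operatorname{sign}\sum_l\chi_l-\operatorname{sign}\sum_lw_l\chi_l\Big),
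$$

whose mean is $\beta(1-w_i)$. This proves the first statement, and with the rate of rule 2 it gives $|b_\pm|\le C\beta$.

For rule 2, introduce the student's and the teacher's sums without synapse $i$:

$$
S=\sum_{l\ne i}w_l\chi_l,\qquad S'=\sum_{l\ne i}\chi_l.
$$

The factor $2$ from restricting to the half cube cancels the probability $1/2$ that $\chi_i=w_i$. So rule 2 updates synapse $i$ with probability

$$
p\sum_{j=0}^{r-1}P(S=2j,\ S'+w_i>0).
$$

For a right synapse, the symmetry $\chi\to-\chi$ gives $P(S=0,S'\ge0)\ge\beta/2$. Hence $b_+\ge p\beta$.

For a wrong synapse, put $X=-\sum_{l\in W\setminus\{i\}}\chi_l$, which has the law of $X_{m-1}$. Since $S'=S-2X$,

$$
b_-(m)=2\beta-2p\sum_{j=0}^{r-1}P(S=2j,\ X\le j-1).
$$

It therefore suffices to prove that, for $0\le j<r$,

$$
\beta\Big(P(X\le j-1)-\frac{Cm}N\Big)\le P(S=2j,\ X\le j-1)\le\beta\,P(X\le j-1).\tag{6}
$$

Let $g(y)=P(X_{N-m}=y)$, considered on the integers with the parity of $X$. It is even, and nonincreasing in $|y|$. By the symmetry of $X$, the middle term of (6) equals $E[g(2j+X);\,X\ge1-j]$, while $\beta=E[g(|X|)]$.

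The upper bound follows if $2j+X$, conditioned on $X\ge1-j$, stochastically dominates $|X|$. (If the conditioning event is null, there is nothing to prove.) The conditioned variable is at least $j+1$. So, writing $Q(y)=P(X\ge y)$, we only need

$$
Q(y-2j)\ge2\,Q(y)\,Q(1-j)
$$

for $y\ge j+2$ with $Q(y)>0$. Binomial tails are log-concave, so $Q(z+2)/Q(z)$ is nonincreasing in $z$. Consequently

$$
\frac{Q(y)}{Q(y-2j)}\le\frac{Q(1+j)}{Q(1-j)}\le\frac1{2Q(1-j)},
$$

as required.

For the lower bound we may assume $m\le N/2$. The maximum of $g$ is at least $\beta$, and $g(y+2)/g(y)=(N-m-y)/(N-m+y+2)$. These facts give $g(y)\ge\beta(1-Cy^2/N)$. Since $E(2j+X)^2\le Cm$, the lower bound follows. ∎

We shall use the drift through exponential moments. Since $E\delta_i^2\le C\beta\sqrt{m+1}$, we have for $|\lambda|\le1/2$

$$
Ee^{\lambda\delta_i}\le\exp\big(\lambda E\delta_i+C\lambda^2\beta\sqrt{m+1}\big).\tag{7}
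$$

Thus for each $c_0>0$ there is $c_1>0$ such that, for all $M\ge1$,

$$
E\delta_i\ge c_0\beta,\quad m\le M,\quad 0<\lambda\le c_1/\sqrt M\quad\Longrightarrow\quad Ee^{-\lambda\delta_i}\le e^{-c_0\lambda\beta/2}.\tag{8}
$$

## 5 Freezing of the weights at finite $N$

This section applies to all values of $k$. By (5) and (8) with $\lambda=c/\sqrt N$, the process $e^{-\lambda h_i}$ is a supermartingale while synapse $i$ is right. A right synapse therefore has conditional probability at most $e^{-2\lambda}$ of ever becoming wrong again. The expected number of times it does so is at most $1/(2\lambda)$. Summing over the synapses,

$$
E[\text{total number of weight changes}]\le CN^{3/2}.\tag{9}
$$

In particular $T$ is finite almost surely.

Suppose that $m_\infty>m^*$ with positive probability. Then there are a time $\tau$ and a vector $w$, with $m>m^*$ wrong entries, such that with positive probability the weights equal $w$ from time $\tau$ on. On this event, the hidden variable of a wrong synapse coincides with the random walk obtained by applying the rules with $w$ held fixed. That walk has bounded, independent, identically distributed steps, which are not identically zero. By (5) their mean is at least $2\beta(1-pR_m)\ge0$. Such a walk is almost surely unbounded above, which is a contradiction.

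Hence $m_\infty\le m^*$ almost surely. This proves Theorem 2(a), and Theorem 1(a) for SBPI.

For CP+R, the first statement of Lemma 3 gives the drifts $2p_r$ for a right synapse and $2\beta-2p_r$ for a wrong one, whatever $m$ is. Both are positive in the stated range. The same argument, with $\lambda$ small enough, gives $m_\infty=0$ and completes the proof of Theorem 1(a).

## 6 Reduction to independent random walks

It remains possible that the student jumps past $m^*$ by correcting many synapses at nearly the same time. To exclude this we need to control the extreme hidden variables. From now on we use the random start, write $L=\log N$, and denote by $b_i(\tau)$ the drift of synapse $i$ in the state at time $\tau$.

**Lemma 4.** *On an enlarged probability space there are fair signs $\eta_i^l$, independent of each other and of $h(0)$, with the following property. Put*

$$
Y_i(n)=h_i(0)+2\sum_{l=1}^n\eta_i^l,\qquad Z_i(\tau)=h_i(\tau)-Y_i(n_\tau).
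$$

*The increments of $Z_i$ are bounded by $4$ and are nonzero with conditional probability at most $C\beta$. W.h.p.,*

$$
\Big|h_i(\tau)-Y_i(n_\tau)-\sum_{s<\tau}b_i(s)\Big|\le N^{1/3}\quad\text{for all }i\text{ and all }\tau\le NL^2.\tag{10}
$$

*Proof.* We couple one coordinate at a time, as in Marton [6]. At an error, let $\pi_i$ be the probability that $\xi_i=1$, given the past, the occurrence of the error, and $\xi_1,\dots,\xi_{i-1}$. Obtain $\eta_i$ from $\xi_i$ by reversing its more likely value, using fresh randomness, just often enough to make the result fair. Then $\eta_i\ne\xi_i$ with conditional probability $|\pi_i-\frac12|$, and the vector $\eta$ is uniform given the past and the error.

Let $\eta^l$ be the vector produced at the $l$-th error. If there are only finitely many errors, complete the sequence with fresh vectors.

At a given step,

$$
P(\text{error},\ \eta_i\ne\xi_i)=\frac12\sum_x\big|P(\text{error},\xi_{<i}=x,\xi_i=1)-P(\text{error},\xi_{<i}=x,\xi_i=-1)\big|.
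$$

Pair the points of the cube that differ only in coordinate $i$. A pair contributes only if exactly one of its points is an admissible pattern causing an error, and this requires $S=0$ or $S'=0$. There are at most $2\beta\cdot2^{N-1}$ such pairs, and each contributes at most $2^{-N}$. The probability is thus at most $\beta$.

The process $Z_i$ moves only on this event or under rule 2, and its increment has conditional mean $b_i(\tau)$. Freedman's inequality [3] states that a martingale starting at $0$, with increments bounded by $B$ and total conditional variance at most $V$, ever exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2V+2Bx))$. Here $B\le C$ and $V\le C\sqrt N L^2$. Taking $x=N^{1/3}$ and summing over $i$ gives (10). ∎

We need three standard facts about the independent walks $Y_i$. For each fixed $a$, the following hold w.h.p., simultaneously for all $n,n'\in[N/L,NL]$ and all $i$:

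$$
\#\{i:\ Y_i(n)\le-a\sqrt{8nL}\}=N^{1-a^2+o(1)}\quad\text{if }0<a<1,\tag{11}
$$

$$
Y_i(n)>-a\sqrt{8nL}\quad\text{if }a>1,\tag{12}
$$

$$
|Y_i(n)-Y_i(n')|\le C\sqrt{|n-n'|\,L}.\tag{13}
$$

For (11), Stirling's formula gives probability $N^{-a^2+o(1)}$ for each walk, and Chernoff's bound allows a union over $n$. For (12), apply Hoeffding's maximal inequality on $O(\log L)$ intervals of the form $[n,an]$. Each walk fails on each interval with probability at most $N^{-a+o(1)}$. For (13), use Hoeffding's inequality and a union bound.

## 7 Dynamics with many wrong synapses

In this section and the next we assume $k<4$. Put

$$
v=2-k/2,\qquad\tau_0=\lceil NL^{1/4}\rceil,\qquad\tau_e=\inf\{\tau:\ m_\tau\le L\}.
$$

We first show that the number of errors is of order $N$, and that almost all of them occur early.

**Lemma 5.** *Both $n_{N\wedge\tau_e}$ and $n_{\tau_e}$ are of order $N$, and $n_{\tau_e}-n_{\tau_0\wedge\tau_e}=o(N)$. W.h.p. $\tau_e\le NL^2$, and $m_\tau=o(N)$ uniformly for $\tau_0\le\tau\le\tau_e$.*

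*Proof.* Before $\tau_e$ all drifts are at least $c\beta$, because $pR_m\to k/4<1$. By (8), for a suitable $\lambda$ of order $N^{-1/2}$, the process

$$
e^{c\tau/N}\,\frac1N\sum_ie^{-\lambda h_i(\tau)},
$$

stopped at $\tau_e$, is a supermartingale. It starts below $2$ and is at least $e^{c\tau/N}m_\tau/N$. By the maximal inequality, w.h.p. $m_\tau\le LNe^{-c\tau/N}$ for all $\tau\le\tau_e$. This gives the last sentence of the lemma.

We also have $E[m_\tau;\tau<\tau_e]\le2Ne^{-c\tau/N}$. By (4) and Jensen's inequality, the probability that $\tau<\tau_e$ and the next pattern causes an error is at most $Ce^{-c\tau/(2N)}$. The sum of these bounds is $O(N)$ over all $\tau$, and $o(N)$ over $\tau\ge\tau_0$. This proves the upper bounds on the number of errors.

For the lower bound, note that $Y_i(n)$ is symmetric and odd, with atoms of size at most $C/\sqrt{n+1}$. Hence $P(Y_i(n)\le-c\sqrt{n+1})\ge1/3$ for all $n\ge0$, if $c$ is small. W.h.p. at least $N/4$ of the walks satisfy this inequality, for every $n\le N$.

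Let $\sigma\le\tau_e$ be the first time at which $m_\tau<N/8$. Before $\sigma$, each step is an error with conditional probability at least $c$. Let $V(n)$ be the sum of the absolute increments of all the $Z_i$, up to time $\sigma$ or up to the $n$-th error, whichever comes first. The expected number of steps involved is at most $Cn$, so Lemma 4 gives $EV(n)\le Cn\sqrt N$.

On the event concerning the walks, $\sigma>0$, and so the step leading to time $\sigma$ is an error. If $n_\sigma=n\le N$, then at least $N/8$ synapses are right at time $\sigma$ although $Y_i(n)\le-c\sqrt n$. This forces $V(n)\ge cN\sqrt n$. Since $V$ is nondecreasing, Markov's inequality on dyadic ranges of $n$ gives, for $0<\varepsilon<1$,

$$
P(n_\sigma\le\varepsilon N)\le\sum_{2^l\le2\varepsilon N}C\sqrt{2^l/N}+o(1)\le C\sqrt\varepsilon+o(1).
$$

If $\sigma\le N$, then $n_{N\wedge\tau_e}\ge n_\sigma$. On the other hand, the probability that $\sigma>N$ and $n_N<cN$ tends to zero, for small $c$. These two facts prove the lower bound. ∎

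Now fix $0<\varepsilon\le1/400$, and define

$$
H=\sqrt{8n_{\tau_0}L},\qquad\tau_1=\max\Big\{\tau_0,\Big\lceil\frac{(1-\varepsilon)H}{v\beta}\Big\rceil\Big\}.
$$

The quantity $H$ is approximately the depth of the lowest hidden variable at time $\tau_0$. The stopping time $\tau_1$ comes shortly before the drift brings that variable to zero.

**Proposition 6.** *$H$ is of order $\sqrt{NL}$. W.h.p. $\tau_0<\tau_1<\tau_e$, and at time $\tau_1$:*

*(i) all but at most $N^{4\varepsilon}$ synapses have $h_i\ge\sqrt N$;*

*(ii) more than $L$ synapses have $h_i\le-\sqrt N$;*

*(iii) every synapse has $h_i\ge-3\varepsilon H$.*

*Proof.* The drift accumulated up to time $\tau_0$ is $O(\sqrt NL^{1/4})$. If $\tau_e\le\tau_0$, then Lemma 5, (10), and (11) with $a=1/2$ would give at least $N^{3/4+o(1)}$ wrong synapses at time $\tau_e$, contrary to its definition. So w.h.p. $\tau_e>\tau_0$. By Lemma 5, $H$ is of order $\sqrt{NL}$. Therefore $\beta\tau_0=o(H)$, and w.h.p. $\tau_1>\tau_0$.

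Put $y_i=Y_i(n_{\tau_0})$. Lemma 5, (10) and (13) give, uniformly in $i$ and in $\tau_0\le\tau\le\tau_1\wedge\tau_e$,

$$
h_i(\tau)=y_i+\sum_{s=\tau_0}^{\tau-1}b_i(s)+o(H).\tag{14}
$$

At the times $s$ in this sum, $L<m_s=o(N)$. By (5), $b_i(s)=(v+o(1))\beta$ if synapse $i$ is wrong, and $b_i(s)\ge p\beta$ if it is right.

Suppose that $y_i\le-(1-\varepsilon/2)H$. If synapse $i$ has been wrong throughout $[\tau_0,\tau)$, then (14) gives $h_i(\tau)\le-\varepsilon H/4$. By induction this bound holds up to $\tau_1\wedge\tau_e$. By (11) there are $N^{\varepsilon-\varepsilon^2/4+o(1)}>L$ such synapses. This proves $\tau_1<\tau_e$ and (ii).

For an arbitrary synapse, let $u_i$ be the number of times in $[\tau_0,\tau_1)$ at which it is right. From (14),

$$
h_i(\tau_1)\ge y_i+(1-\varepsilon)H-v\beta u_i-o(H).
$$

If $u_i>0$, comparing (14) at $\tau_1$ and at the first of those times also gives $h_i(\tau_1)\ge p\beta u_i-o(H)$. We use the first bound when $v\beta u_i\le\varepsilon H/2$ and the second otherwise, and obtain

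$$
h_i(\tau_1)\ge\min\Big\{y_i+\Big(1-\frac{3\varepsilon}2\Big)H,\ \frac{p\varepsilon H}{2v}\Big\}-o(H).
$$

Statement (i) now follows from (11) with $a=1-2\varepsilon$, and (iii) from (12) with $a=1+\varepsilon$. ∎

## 8 Dynamics of the last wrong synapses

Put $M=N^{1/100}$. In the next proposition, time is counted from the given state, and the estimates are uniform over all such states.

**Proposition 7.** *Suppose that $h_i\ge\sqrt N$ outside a set $U$ of at most $M$ synapses, and that at least $m^*+1$ synapses have $h_i\le-\sqrt N$. Then w.h.p. no synapse outside $U$ is ever wrong, and some set $I$ of $m^*$ synapses is wrong at all times.*

*Suppose in addition that $pR_m\ne1$ for all even $m$, and that initially $\min_ih_i\ge-D$. Then w.h.p. the weights are constant after time $CD/\beta$.*

*Proof.* **Step 1: confinement.** Let $\zeta$ be the first time at which a synapse outside $U$ is wrong. Before $\zeta$ we have $m_\tau\le M$, so (8) applies to right synapses with $\lambda=1/M$. Hence

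$$
P(\zeta<\infty)\le Ne^{-\sqrt N/M}\to0.
$$

All the estimates below are made for the process stopped at $\zeta$.

If $m^*=0$, take $I=\emptyset$ and go to Step 5. Otherwise $r\ge3$. Let $t_i\in[0,\infty]$ be the first time at which synapse $i$ is right, and call $i$ *persistent* at the times $\tau<t_i$. Let $\tau_2$ be the first time with at most $m^*$ persistent synapses; it is finite by Theorem 2(a). Let $t^*$ be the first time with fewer than $m^*$ persistent synapses. We shall show that $t^*=\infty$ w.h.p.

**Step 2: the persistent synapses are well separated.** Among the first $N^{0.9}$ steps, the expected number with an update is at most $C\sqrt M\,N^{0.4}=o(\sqrt N)$. So w.h.p. the synapses starting at or below $-\sqrt N$ remain wrong during these steps, and $\tau_2>N^{0.9}$.

Fix two distinct synapses $i,j$ which are initially wrong. We claim that

$$
P\big(\zeta=\infty,\ N^{0.9}<t_i<\infty,\ t_i\le t_j,\ h_j(t_i)\ge-N^{1/8}\big)\le CN^{1/8-1/5}.\tag{15}
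$$

Consider an auxiliary process with the same patterns and coins, in which $w_j$ is held at $-1$ whatever the value of $h_j$. Its hidden variables agree with the true ones up to and including time $t_j$.

Call a step of the auxiliary process *free* if the coin for rule 2 is favourable (we toss one at every step) and

$$
\sum_{l\ne j}w_l\xi_l=2,\qquad\sum_{l\ne j}\xi_l\ge2.
$$

At a free step both values of $\xi_j$ are admissible and equally likely. For either value $\Delta\in\{1,3\}$, so rule 2 acts, and it acts in the same way on all the other synapses. The variable $h_j$ changes by $-2$ or $0$, according to $\xi_j$.

While the auxiliary process has at most $M$ wrong synapses, the lower bound in (6) for $S=2$ shows that each step is free with conditional probability at least $2p\beta(\frac12-CM/N)\ge c\beta$. On the event in (15) there are therefore at least $cN^{0.4}$ free steps before $t_i$, apart from an exponentially small probability.

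Now condition on all the coins, and on all the inputs except the values of $\xi_j$ at free steps. This determines which steps are free. It also determines the auxiliary trajectories of all synapses other than $j$, and hence the auxiliary value of $t_i$. The unrevealed inputs are independent fair signs. So at that time the auxiliary $h_j$ equals a known number minus twice a binomial variable, with one fair trial for each earlier free step. With at least $cN^{0.4}$ trials, each of its values has probability at most $CN^{-1/5}$. The event in (15) requires $-N^{1/8}\le h_j(t_i)\le1$, so (15) follows.

There are at most $M^2$ pairs, and $M^2N^{1/8-1/5}\to0$. Thus w.h.p. none of the events in (15) occurs. Choose $i$ with $t_i=\tau_2$. Every other synapse $j$ that is persistent at time $\tau_2-1$ then satisfies

$$
h_j(\tau_2)<-N^{1/8}.\tag{16}
$$

So only one synapse stops being persistent at time $\tau_2$, and exactly $m^*$ remain. Call this set $I$.

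**Step 3: the other synapses interfere only briefly.** A *relapse* is a maximal time interval during which a synapse that was right earlier is wrong. Let $\Lambda$ be the number of times before $t^*\wedge\zeta$ at which some relapse is in progress.

The argument of Sect. 5, with $\lambda=1/M$, bounds the expected number of relapses before $\zeta$ by $M^2$. During a relapse before $t^*$ there are more than $m^*$ wrong synapses, so the relapsing synapse has nonnegative drift by (5). It starts at $-1$, and each of its moves is upwards with conditional probability at least $1/2$. By comparison with a simple random walk, the relapse survives $u$ moves before $t^*\wedge\zeta$ with probability at most $C/\sqrt u$.

The synapse moves with probability at least $\beta$ at each step. The probability that the relapse lasts $2u/\beta$ steps with fewer than $u$ moves is therefore at most $e^{-cu}$.

Take $u=\lceil M^5\rceil$. The expected number of relapses lasting more than $2u/\beta$ steps before $t^*\wedge\zeta$ is at most $CM^2M^{-5/2}\to0$. By Markov's inequality there are w.h.p. at most $M^3$ relapses. Hence w.h.p.

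$$
\Lambda\le CM^8/\beta.\tag{17}
$$

**Step 4: the set $I$ is trapped.** Let $j\in I$ and $\tau_2\le\tau<t^*\wedge\zeta$. If no relapse is in progress, then $m_\tau=m^*$. Since $pR_{m^*}>1$, the upper bound in (5) gives $b_j(\tau)\le-c\beta$ for large $N$. By (7) there is a constant $\gamma>0$ such that $Ee^{\gamma\delta_j}\le1$ at these times. At the remaining times, (7) gives $Ee^{\gamma\delta_j}\le e^{C\beta M}$.

Let $\Lambda_\tau$ count the times in $[\tau_2,\tau)$ with a relapse in progress. Then

$$
\exp\big(\gamma h_j(\tau)-C\beta M\Lambda_\tau\big)
$$

is a supermartingale from $\tau_2$ until $t^*\wedge\zeta$. By (16) and the maximal inequality, the probability that $h_j$ becomes positive by that time while (17) holds is at most

$$
\exp\big(-\gamma N^{1/8}+CM^9\big).
$$

This tends to zero, because $M^9=N^{0.09}$. A finite $t^*$ requires some $j\in I$ to become right, so $t^*=\infty$ w.h.p. This proves the first statement.

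**Step 5: the freezing time.** Assume the additional hypotheses, and note that $D\ge\sqrt N$. Since $R_m\le R_{m+1}$ for odd $m$, and $pR_m\to k/4<1$, we have $\sup_{m>m^*}pR_m<1$.

For $i\in U$, let $s_i$ be the first time at which $i$ is wrong and $m_\tau\le m^*$. Before $s_i\wedge\zeta$ the drift of synapse $i$ is at least $c\beta$. By (8) with $\lambda=1/M$ and the maximal inequality, w.h.p.

$$
h_i(\tau)\ge-D+c\beta\tau-\sqrt N\qquad\text{for all }i\in U\text{ and all }\tau\le s_i\wedge\zeta.
$$

When the synapses of $I$ are always wrong, $s_i=\infty$ for every $i\notin I$. All synapses outside $I$ are then right after time $CD/\beta$. ∎

**Proof of Theorem 2(b) and (c).** Before $\tau_1$, w.h.p. $m_\tau>L>m^*$. By Proposition 6, the state at $\tau_1$ w.h.p. satisfies the hypotheses of Proposition 7, since $4\varepsilon\le1/100$. The strong Markov property then gives $m_\tau\ge m^*$ at all later times, w.h.p. Together with part (a), this proves (b).

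For (c), take $D=3\varepsilon H$. W.h.p.

$$
\frac{(1-\varepsilon)H}{v\beta}\le\tau_1\le T\le\tau_1+\frac{C\varepsilon H}\beta,
$$

where $C$ does not depend on $\varepsilon$. Since $\varepsilon$ can be arbitrarily small, $T=(1+o(1))H/(v\beta)$.

By Lemma 5 there are $o(N)$ errors between $\tau_0$ and $\tau_1$. Between $\tau_1$ and $T$ there are w.h.p. fewer than $NL$ steps, each with at most $M$ wrong synapses. By (4) these also contribute $o(N)$ errors. Hence $n_T=(1+o(1))n_{\tau_0}$, which is of order $N$. Substituting the values of $H$, $v$ and $\beta$ gives the formula in (c). ∎

Theorem 2(b) implies Theorem 1(b) when $k<4$.

## 9 Strong reinforcement: $k\ge4$

To finish the proof of Theorem 1(b), assume $k\ge4$ and $p(\theta-2)>2$, so that $r\ge3$. For $l\ge1$,

$$
P(X_{m-1}\le l)\ge\tfrac12+\tfrac12P(|X_{m-1}|\le1)\ge\tfrac12+c/\sqrt m.
$$

By (2) and (5), for large $N$,

$$
b_-(m)\le-c\beta/\sqrt m\qquad(1\le m\le\sqrt N).\tag{18}
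$$

We use a negative power of a squared distance as a Lyapunov function, in the manner of Lamperti [5]. For a wrong synapse put $x_i=(1-h_i)/2\ge1$, and let

$$
\Psi=\sum_{i\in W}x_i^2\ge m,\qquad f(\Psi)=\min\{1,(K/\Psi)^4\},
$$

with $f(0)=1$. A prime will denote the value after one step.

**Lemma 8.** *If the constant $K\ge1$ is large enough, then for large $N$ we have $Ef(\Psi')\le f(\Psi)$ in every state with $m\le\sqrt N$.*

*Proof.* We may assume $\Psi>K$. Put $G=\sum_{i\in W}x_i\delta_i$, and let $J=m$ at an error and $J=0$ otherwise. Then

$$
\Psi'\ge\sum_{i\in W}(x_i-\delta_i/2)^2\ge\Psi-G+J.
$$

Choose $C_0\ge1$ such that $(1+z)^{-4}\le1-4z+C_0z^2$ for $z\ge-1/2$, and apply this to $z=(J/C_0-G)/\Psi$. If $z<-1/2$, then $G>\Psi/2$, and we use $f(\Psi')/f(\Psi)\le\Psi^4$ instead. Since $J\le\Psi$, we obtain

$$
\Psi\Big(1-\frac{Ef(\Psi')}{f(\Psi)}\Big)\ge\frac{2EJ}{C_0}-4EG-\frac{2C_0\,EG^2}\Psi-\Psi^5P(G>\Psi/2).\tag{19}
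$$

By (4), $EJ\ge c\beta m^{3/2}$. By (18) and $\sum_Wx_i\ge\sqrt\Psi$, we have $-EG\ge c\beta\sqrt{\Psi/m}$.

Rule 2 acts with probability at most $C\beta$, and then $G\le0$ and $G^2\le4m\Psi$. By (3), the law of $\xi_W$ restricted to errors is at most $C\beta m$ times the uniform law. These facts and Hoeffding's inequality give

$$
EG^2\le C\beta m\Psi,\qquad P(G>\Psi/2)\le C\beta m\,e^{-\Psi/32}.
$$

The right side of (19) is thus at least

$$
\beta\big(cm^{3/2}+c\sqrt{\Psi/m}-Cm\big)\ge\beta m\big(c\Psi^{1/8}-C\big),
$$

by the arithmetic-geometric mean inequality with weights $3/4$ and $1/4$. This is nonnegative if $K$ is large. ∎

Let $F=f(\Psi)$ if $m\le\sqrt N$, and $F=0$ otherwise. In states with $m\le\sqrt N$, Lemma 8 gives $EF'\le F$.

In a state with $m>\sqrt N$, we have $F'=0$ unless some $h_i$ equals $-1$. If one does, the probability $\rho$ that some weight changes in the next step is at least $\beta$. A wrong synapse with $\xi_i=-1$ stays wrong, so $P(m'<m/4)\le2e^{-\sqrt N/8}$. If $m'\ge m/4$, then $F'\le CN^{-2}$, and $F'=0$ if no weight changes. Therefore

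$$
EF'\le CN^{-2}\rho+2e^{-\sqrt N/8}\le CN^{-2}\rho.
$$

Summing over time and using (9), we get for every $\tau$

$$
P(m_\tau=0)\le EF_\tau\le EF_0+CN^{-1/2}.
$$

Under the random start $EF_0$ is exponentially small. The events $\{m_\tau=0\}$ increase with $\tau$, so the probability of ever reaching the teacher is $O(N^{-1/2})$. This completes the proof of Theorem 1. ∎

## 10 Summary

We have determined when SBPI with unbounded hidden states finds a binary teacher from uniform patterns. It does so almost surely, at every odd $N$, if $p(\theta-2)\le2$. This includes the original rule of [2] for every $p>0$. Otherwise, from the random start, it fails with probability tending to one. CP+R, in contrast, succeeds throughout the range proposed in [1].

For $k<4$ the difference between the two algorithms lies in the last few synapses. These are corrected one at a time, and the process stops when their number reaches $m^*$, the largest value at which reinforcement outweighs correction. The final number of wrong synapses is therefore asymptotically deterministic and even, and it depends on $p$ and $\theta$ separately. Away from the jumps of $m^*$, the time scale $N\sqrt{\log N}$, predicted in [1] for $k=2$, holds for all $0<k<4$.

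We have not determined the freezing time at the jumps of $m^*$, or the final number of wrong synapses when $k\ge4$ and $\theta\ge6$. We have shown that $n_T$ is of order $N$, but not that $n_T/N$ converges.
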